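# Efficient Output Fitting Without Regularity: Estimation at Almost Every Parameter of a Subanalytic Simulation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output density of a noninvertible simulation model can have poles, jumps, and cusps that move with the parameter. Maximum likelihood may then fail, and the Cramér–Rao theory does not apply. We develop an asymptotic theory that needs no description of these singularities. The observations are independent and identically distributed (i.i.d.) from a correctly specified, identifiable, weakly continuous family of densities. The simulation map, the input density, and a bounded, nowhere locally constant scalar target are globally subanalytic. At almost every parameter, the posterior mean of the target has a nondegenerate limit law at a rate no slower than the square-root rate. It attains the local asymptotic minimax mean squared error, including the constant, and posterior quantiles give asymptotically exact confidence intervals. Polynomially many forward simulation runs suffice. The main tool is a theorem that integrals of nonnegative functions definable in $\mathbb R_{\mathrm{an,exp}}$ are definable up to any relative error. We also compute the rates for analytic models on a torus with a scalar parameter, transversal singularities, and a moving boundary fold.

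## 1. Introduction

Maximum likelihood estimation (MLE) owes its standing to the theory of regular models, in which it is asymptotically normal and efficient. Peng et al. (2020) bring MLE to stochastic models that are specified only by their dynamics and observed only through their output. They estimate the output density and its derivatives by the generalized likelihood ratio (GLR) method of Peng et al. (2018), and they emphasize that the input–output map need not be invertible. Their first example is $Z=\theta\sin X$.

Noninvertibility also changes the statistical problem. The output density can be singular at the critical values of the map, and these values move with $\theta$. In the example above, $T$ observations can determine $\theta$ to within order $T^{-2}$. In an equally simple model (Example 2), the likelihood is unbounded near points that fill an interval of wrong parameter values. Maxima, thresholds, and bounded inputs create further singularities, which intersect when the output is a vector. This raises three questions. How accurately do output data determine a simulation model? Which estimator attains that accuracy? How can one form confidence intervals without locating the singularities?

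We answer these questions at almost every parameter for i.i.d. data from any correctly specified, identifiable, weakly continuous subanalytic model with an output density. Subanalytic models include finite programs built from arithmetic, roots, comparisons, and analytic functions on compact ranges, with input densities of the same kind. The parameter, input, and output may have any dimension. One procedure works throughout: average the likelihood instead of maximizing it. The results also cover many closed-form densities. They do not cover every simulator with untruncated normal inputs (Remark 1).

The optimality of Bayes estimators is known for particular singularities. Ibragimov and Has'minskii (1981) treat jumps and power singularities of univariate densities. Hirano and Porter (2003) and Chernozhukov and Hong (2004) treat regression models with a moving jump, and the latter justify posterior quantiles. These works start from an explicit local form of the density. The general theorems of Ibragimov and Has'minskii (1981), Strasser (1985), and Ghosal et al. (1995) take convergence of the local likelihood ratios as a hypothesis. Le Cam (1973), Birgé (1983), and Donoho and Liu (1991) relate rates to Hellinger geometry but do not give limit laws or exact constants. Watanabe (2009) uses real analytic geometry for a complementary class of models, in which identifiability fails but the log-likelihood ratio is analytic in the parameter. Efficiency results for simulation-based estimators, such as Nickl and Pötscher (2010) and Kaji et al. (2023), concern regular models, as does recent work on learning the score (Jiang et al. 2026).

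Our approach is to prove that the relevant limits exist without computing them. Functions definable in an o-minimal structure cannot oscillate, so their limits exist automatically. The obstacle is that integration does not preserve definability. Approximation of volumes with a small additive error is known (Karpinski and Macintyre 1997), but the integrals that matter here are of order $1/T$. We therefore prove an approximation theorem with a small *relative* error.

The contributions are as follows.

- Under the conditions above, the posterior mean has a limit law and is exactly locally minimax, and posterior intervals have exact asymptotic coverage (Theorem 1).
- Integrals of nonnegative definable functions are definable up to any relative error (Theorem 2).
- Polynomially many forward runs reproduce the optimal procedure (Theorem 3).
- For the analytic models of Section 4.1, the optimal rate depends only on the number of inputs minus the number of outputs (Theorem 4).

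Section 2 formulates the problem. Section 3 develops the theory, Section 4 gives applications, and Section 5 concludes.

## 2. Problem Formulation

We observe
$$Z_t=g(X_t;\theta)\in\mathbb R^d,\qquad t=1,\dots,T,$$
where the $X_t\in\mathbb R^n$ are i.i.d. with density $f(\cdot;\theta)$. The parameter lies in a compact box $\Theta\subset\mathbb R^k$, which we rescale to $[0,1]^k$ in the proofs. The law $P_\theta$ of $Z_t$ is assumed to have a density $p_\theta=p(\cdot;\theta)$. We write $p^T_\theta$ for the likelihood of the sample and $|A|$ for Lebesgue measure. The Hellinger distance $H(\theta,\vartheta)=\|\sqrt{p_\theta}-\sqrt{p_\vartheta}\|_2$ satisfies
$$H^2(\theta,\vartheta)\le\|p_\theta-p_\vartheta\|_1,\qquad \|p^T_\theta-p^T_\vartheta\|_1\le2\sqrt T\,H(\theta,\vartheta).\tag{1}$$

**Example 1.** Let $Z=\theta\sin X$ with $\theta>0$ and $X$ uniform on $[0,2\pi]$. The density $\pi^{-1}(\theta^2-z^2)^{-1/2}$ has poles at $\pm\theta$, and $\theta-\max_t|Z_t|$ is of order $T^{-2}$. The GLR weight is proportional to $\sin x/\cos^2x$ and is not integrable.

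**Example 2.** Let $Z=\sin X_1+\theta\sin X_2$, with independent inputs uniform on $[0,2\pi]$ and $\Theta=[1/4,3/4]$. The density $p_\vartheta$ is a convolution of two arcsine densities. It is bounded away from zero on $(-1-\vartheta,1+\vartheta)$ and tends to infinity as $|z|-(1-\vartheta)\to0$. Hence the likelihood tends to infinity at every point $\vartheta=1-|Z_t|$ in $(\theta,3/4)$. These points become dense in that interval, so maximizing the likelihood cannot locate $\theta$. We will see that the posterior mean has error of order $1/T$.

### 2.1. Subanalytic and Definable Models

A *restricted analytic function* is analytic near a closed cube and is set to zero outside it. A set is (globally) *subanalytic* if it is obtained from inequalities in polynomials and restricted analytic functions by finitely many Boolean operations and projections. If the unrestricted exponential is also allowed, the set is *definable* (in $\mathbb R_{\mathrm{an,exp}}$). A function is subanalytic or definable if its graph is.

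This structure is o-minimal (van den Dries et al. 1994). We use the following standard consequences (van den Dries 1998).

- Suprema, limits, and derivatives of definable functions are definable.
- In a definable family of functions of one variable, the number of monotone $C^1$ pieces is bounded.
- A definable set has a null boundary. In particular, it either contains a ball or has a null closure. A definable function is $C^1$ off a closed null set.
- A definable family of nonempty sets admits a definable selection.

**Condition A.1.** *The function $p(z;\theta)$ is definable.*

**Condition A.2.** *For some $\eta>0$, $\int_\Theta\int(p^\eta+|z|^\eta)\,p\,dz\,d\theta<\infty$.*

**Condition A.3.** *The map $\theta\mapsto P_\theta$ is injective and weakly continuous.*

The first two conditions are automatic for subanalytic models.

**Proposition 1.** *If $f$ and $g$ are subanalytic in $(x,\theta)$ and every $P_\theta$ has a density, then a version of $p$ satisfies Conditions A.1 and A.2.*

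**Proof.** We use the theorem of Comte et al. (2000): a parametric integral of a nonnegative subanalytic function is finite on a subanalytic set, and there it is a polynomial in subanalytic functions and their logarithms.

The critical values of $g(\cdot;\theta)$ form a null set, so $\partial_xg$ has rank $d$ almost surely. Let $J$ be the largest modulus of its $d\times d$ minors. Partition $\{J>0\}$ into subanalytic sets $S_I$ according to the columns $I$ of a maximizing minor. On $S_I$, the map $x\mapsto(g,x_{I^c})$ has discrete fibers, hence fibers of bounded cardinality. A change of variables gives
$$p(z;\theta)=\sum_I\int_{\mathbb R^{n-d}}\ \sum_{x\in S_I:\ g(x;\theta)=z,\ x_{I^c}=y}\frac{f(x;\theta)}{J(x;\theta)}\,dy.\tag{2}$$
Setting $p=0$ on the null set where this is infinite proves A.1.

Now draw $\theta$ uniformly, and let $E_K$ be the event $\max(|X|,|Z|,f,1/J)>K$. By the same theorem and Puiseux expansion, $P(E_K)$ is eventually zero or asymptotic to a multiple of $K^r(\log K)^j$ with $j\ge0$. It tends to zero, so it is $O(K^{-c})$ for some $c>0$. Outcomes outside $E_K$ contribute at most $CK^{n+2}$ to (2). Since $|\{p>\lambda\}|\le1/\lambda$,
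$$P(p(Z;\theta)>\lambda)\le CK^{-c}+CK^{n+2}/\lambda .$$
Taking $K$ to be a small power of $\lambda$ gives a polynomial tail bound for $p(Z;\theta)$. The bound on $P(E_K)$ gives one for $|Z|$. This proves A.2. ∎

**Remark 1.** Subanalytic inputs include uniform and triangular variables, beta, Pareto, and Student variables with fixed rational shapes, and normal, lognormal, and exponential variables truncated to compact intervals inside their supports. Subanalytic maps include finitely many steps of the Lindley recursion.

Conditions A.1 and A.2 also hold when the output has a density, $g$ is affine in $(x,\theta)$ on finitely many polyhedra, and the inputs are independent Erlang variables with positive, continuous, definable rates. In that case (2) integrates exponential polynomials over polyhedra, and the result is a bounded closed form with exponential tails.

If $n=d$, then (2) contains no integral. Thus A.1 holds for all definable $f$ and $g$, including untruncated normal inputs, and only A.2 needs checking. For untruncated normal inputs with $n>d$, Condition A.1 can fail.

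### 2.2. The Estimator

The *target* is a bounded definable function $\tau:\Theta\to\mathbb R$ that is not constant on any ball, such as a coordinate of $\theta$. Its level sets are null, and $\nabla\tau\ne0$ almost everywhere (a.e.). Define
$$M_T=\int_\Theta p^T_\vartheta\,d\vartheta,\qquad \Pi_T(d\vartheta)=\frac{p^T_\vartheta\,d\vartheta}{M_T},\qquad \hat\tau_T=\int\tau\,d\Pi_T .$$
Thus $\Pi_T$ is the posterior under the uniform prior. If $M_T\in\{0,\infty\}$, we let $\Pi_T$ be uniform. All statements below are frequentist.

## 3. Theoretical Development

**Theorem 1.** *Assume Conditions A.1–A.3, and let $\tau$ be a target. There is a rate $\rho_T(\theta)$ such that the following hold for a.e. $\theta_0\in\Theta$.*

*(a) For $\theta$ near $\theta_0$, the rate $\rho_T(\theta)$ is within constant factors of*
$$\sup\{|\tau(\vartheta)-\tau(\theta)|:H(\theta,\vartheta)\le T^{-1/2}\}.$$
*Moreover, $\rho_T(\theta_0)=O(T^{-1/2})$, and $\rho_T(\theta_0)=T^{-\gamma+o(1)}$ for some $\gamma=\gamma(\theta_0)\in[1/2,\infty)$.*

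*(b) As $T\to\infty$ and $\theta\to\theta_0$ jointly, the law of $(\hat\tau_T-\tau(\theta))/\rho_T(\theta)$ under $P_\theta$ converges, with all moments, to a nondegenerate law. Denote its second moment by $\sigma^2(\theta_0)$.*

*(c) Every sequence of estimators $\tilde\tau_T$, possibly randomized, satisfies*
$$\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \sup_{|\theta-\theta_0|<\delta}\frac{E_\theta(\tilde\tau_T-\tau(\theta))^2}{\rho_T(\theta)^2}\ \ge\ \sigma^2(\theta_0).$$
*Equality holds for $\hat\tau_T$, also with $\limsup$ in place of $\liminf$.*

*(d) In the joint limit of (b), $\Pi_T\{\vartheta:\tau(\vartheta)\le\tau(\theta)\}$ converges in law to the uniform distribution on $[0,1]$. Hence the interval between the posterior $\alpha/2$ and $1-\alpha/2$ quantiles of $\tau$ has coverage tending to $1-\alpha$.*

**Remark 2.** Neither the estimator nor the interval uses the rate or the limit law. An exceptional set is unavoidable: for the model $N(\theta^3,1)$ with $\tau(\theta)=\theta$, the modulus in (a) is of order $T^{-1/6}$ at $\theta_0=0$.

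Sections 3.1–3.4 prove Theorem 1. Section 3.5 treats computation by simulation.

### 3.1. Integration up to a Relative Error

**Theorem 2.** *Let $\phi:\mathbb R^m\times\mathbb R^d\to[0,\infty]$ be definable, and let $0<\varepsilon<1$. There is a definable $F:\mathbb R^m\to[0,\infty]$ such that, for every $s$,*
$$(1-\varepsilon)\int\phi(s,x)\,dx\le F(s)\le(1+\varepsilon)\int\phi(s,x)\,dx .$$

The proof adapts the asymptotic integration of Rosenlicht (1983) to functions with parameters. It takes place in an elementary extension of $\mathbb R_{\mathrm{an,exp}}$. There, an element is *bounded* if its modulus is below some real number, and *infinitesimal* if its modulus is below every positive real number. We write $y\asymp z$ if $y/z$ and $z/y$ are bounded, and $y\sim z$ if $y/z-1$ is infinitesimal. We use two published results.

**(R1)** Every definable function is given piecewise by finitely many terms built from constants, ring operations, restricted analytic functions, $\exp$, and $\log$ (van den Dries et al. 1994).

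**(R2)** Let $K\supset\mathbb R$ be a subfield closed under subanalytic functions, and let $E$ be the closure under such functions of $K$ and $N$ further elements. Then any $N+1$ nonzero elements of $E$ have a nontrivial product of integer powers that is $\asymp$ to a nonzero element of $K$. This is the valuation inequality (van den Dries 1997).

**Proof.** By Tonelli's theorem and induction, we may take $d=1$. We may also take $\phi$ finite, because the set $\{x:\phi(s,x)=\infty\}$ is either finite or contains an interval, and this distinction is definable in $s$.

*Step 1: Reduction to one point.* It suffices to find finitely many definable functions $G$ such that, at each $(s,x)$, one of them is differentiable in $x$ and satisfies
$$|\partial_xG(s,x)-\phi(s,x)|\le\varepsilon\,\phi(s,x).\tag{3}$$
Indeed, cell decomposition then divides each line, definably in $s$, into boundedly many points and intervals, with a single $G$ valid on each interval. We take $F(s)$ to be the sum of the increments of these functions over their intervals.

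By the compactness theorem of first-order logic, it is enough to find one definable $G$ satisfying (3) at each given point $(s,x)$ of an elementary extension. Fix such a point, and put $a=\phi(s,x)$. If $a=0$, take $G=0$. Let $K$ be the field of values $c(s)$ of definable functions $c$. If $x=c(s)\in K$, take $G(s,y)=\phi(s,c(s))\,y$.

Suppose now that $a\neq0$ and $x\notin K$. By o-minimality, any definable property with parameters in $K$ that holds at $x$ holds on an interval around $x$ with endpoints in $K\cup\{\pm\infty\}$. Hence $\partial_x$ induces a well-defined derivation $y\mapsto y'$ on the field $L$ of values of definable functions at $(s,x)$. We must find $G\in L$ with $G'\sim a$.

*Step 2: Flat elements.* Call $y\in L\setminus\{0\}$ *flat* if $y\asymp c$ for some nonzero $c\in K$. Since $\mathbb R\subset K$, we can then arrange that $y\sim c$. Write $y^\dagger=y'/y$. We claim that
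$$u\text{ bounded and }y\text{ not flat}\ \Longrightarrow\ y^\dagger\ne0\text{ and }u'/y^\dagger\text{ is infinitesimal}.\tag{4}$$
Otherwise $|u|\le C$ and $|y^\dagger|\le C|u'|$ for some real $C$. These inequalities hold on an interval as above, on which we may take $u$ monotone and $y$ nonzero. On that interval, $\log|y|$ varies by at most $2C^2$. The interval contains a point of $K$, so $y$ is flat. This proves (4).

*Step 3: Finitely many orders of magnitude.* By (R1), $a$ is the value of a term. Let $E\subset L$ be the closure under subanalytic functions of $K$, $x$, and the values of all its subterms. Let $N$ be the number of these generators over $K$.

The field $E$ is closed under the derivation. To see this, consider a subanalytic function of elements of $K$ and of a tuple in $E$ whose derivatives lie in $E$. Rewrite it as a function of a maximal subtuple that is subanalytically independent over $K$. The new function is $C^1$ near that subtuple, so the chain rule puts its derivative in $E$. Together with the rules for $\exp$ and $\log$, this handles all subterms by induction, and then all of $E$.

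As $y$ ranges over the nonflat elements of $E$, the values $y^\dagger$ fall into at most $N$ classes under $\asymp$. Otherwise, apply (R2) to $N+1$ elements $y_i$ from different classes. This gives $\prod y_i^{n_i}=cu$ with $c\in K$ and $u\asymp1$, so
$$\sum n_iy_i^\dagger=u'/u.$$
The left side is $\asymp$ to its largest nonzero term. By (4), the right side is infinitesimal relative to that term, a contradiction.

*Step 4: The antiderivative.* If $a$ is flat, say $a\sim c$, take $G=cx$. Otherwise, choose a nonflat $y\in E$ for which $y^\dagger$ has the smallest order of magnitude, and put $q=a/y^\dagger\in E$.

If $q$ is flat, say $q\sim c$, take $G=c\log|y|$. If $q$ is not flat, then $u=y^\dagger/q^\dagger$ is bounded by the choice of $y$. In that case take $G=qu$. By (4),
$$G'=qq^\dagger u+qu'=a\,(1+u'/y^\dagger)\sim a .\qquad∎$$

### 3.2. Local Geometry

**Lemma 1.** *Let $F(\theta,r)$ be real-valued and definable on $\Theta\times(0,r_*)$. Then $F_0(\theta)=\lim_{r\downarrow0}F(\theta,r)$ exists in $[-\infty,\infty]$. Almost every $\theta_0$ has a neighborhood on which:*

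*(i) $F_0$ is continuous and the convergence is uniform, in the metric of the compact interval $[-\infty,\infty]$;*

*(ii) if $F_0(\theta_0)$ is finite, then $F(\cdot,r)$ is Lipschitz with a constant independent of small $r$.*

**Proof.** The limit exists by piecewise monotonicity. For (i), we may assume that $F$ is bounded. For each integer $j\ge1$, the supremum of those $s\le r_*$ such that $|F(\theta,r)-F_0(\theta)|\le1/j$ for all $r<s$ is a positive definable function of $\theta$. These functions and $F_0$ are all continuous at a.e. $\theta_0$. At such a point, $F(\theta,r)\to F_0(\theta_0)$ as $(\theta,r)\to(\theta_0,0)$. The set where this joint convergence fails is definable and null, so its closure is null. Off that closure, the convergence is locally uniform.

For (ii), apply (i) to the indicator of the set on which $F$ is locally $C^1$. Its limit equals one a.e., so $F$ is $C^1$ for $\theta$ near $\theta_0$ and small $r$. Next apply (i) to each $\partial F/\partial\theta_i$. By the mean value theorem, this derivative cannot tend uniformly to $+\infty$ or $-\infty$ on a ball where $F_0$ is finite. Its limit is therefore finite a.e. on $\{|F_0|<\infty\}$, and (ii) follows. ∎

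We record two consequences of the conditions. First, extend $p$ by zero outside $\Theta$, and put $b=\eta/(d+1+\eta)$. Then
$$\|p(\cdot+y)-p\|_{L^1(\mathbb R^{d+k})}\le C|y|^b,\qquad |y|\le1.\tag{5}$$
Indeed, by A.2 the truncation $\min(p,K)\mathbf 1\{|z|\le K\}$ is within $CK^{-\eta}$ of $p$ in $L^1$. By A.1, its variation on each line parallel to an axis is at most $CK$. Translating it by $y$ therefore changes it by at most $CK^{d+1}|y|$ in $L^1$. Optimizing over $K$ gives (5).

Second, A.3 and compactness give the following separation property.

**(S)** For each $\varepsilon>0$, there are finitely many bounded continuous functions such that, whenever $|\theta-\vartheta|\ge\varepsilon$, the means of one of them under $P_\theta$ and $P_\vartheta$ differ by at least one. In particular, $H$ is bounded away from zero on such pairs.

By Theorem 2, there is a definable $h$ with $H/2\le h\le H$. Define
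$$B(\theta,r)=\{\vartheta\in\Theta:h(\theta,\vartheta)\le r\},\qquad \omega(\theta,r)=\sup_{\vartheta\in B(\theta,r)}|\tau(\vartheta)-\tau(\theta)|,$$
and set $\rho_T(\theta)=\omega(\theta,T^{-1/2})$. Theorem 2 also gives a definable $v$ with $|B(\theta,r)|/2\le v(\theta,r)\le|B(\theta,r)|$. From now on, the positive constants $c,C,D$ may depend on $\theta_0$ and may change between occurrences.

**Lemma 2.** *Almost every $\theta_0$ has a cubical neighborhood $U$ such that, for $\theta,\vartheta\in U$, all small $r$, and $F\in\{v,\omega\}$,*
$$c|\theta-\vartheta|\le H(\theta,\vartheta)\le C|\theta-\vartheta|^{b/4},\tag{6}$$
$$r^C\le F(\theta,r)\le Cr,\qquad F(\theta,2r)\le CF(\theta,r),\qquad F(\vartheta,r)\le r^{-C|\theta-\vartheta|}F(\theta,r).\tag{7}$$
*The lower bound in (6) holds for all $\vartheta\in\Theta$.*

**Proof.** Let $e_i$ be a coordinate vector. By (1), (5), and Fatou's lemma, the limit of $h(\theta,\theta+re_i)^2/r^{b/2}$ is zero a.e. Lemma 1(i) and the triangle inequality give the upper bound in (6).

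For the lower bound, let $Q(\theta,r)$ be the infimum of $h(\theta,\theta+re)/r$ over unit vectors $e$ with $\theta+re\in\Theta$. Suppose that its limit vanishes on a set of positive measure. Choose a definable unit vector $e(\theta,r)$ that attains the infimum to within $r$. By Lemma 1(i), there is a ball, of radius $2\varepsilon$ say, on which $Q\to0$ uniformly and $e(\theta,r)\cdot e_*\ge1/2$ for a fixed unit vector $e_*$ and all small $r$.

Starting at the center of this ball, iterate $\theta\mapsto\theta+re(\theta,r)$ for $\lfloor\varepsilon/r\rfloor$ steps. The endpoints are at least $\varepsilon/4$ apart. Their Hellinger distance is at most $2\varepsilon(\sup Q+r)$, which tends to zero. This contradicts (S). Hence the limit of $Q$ is positive a.e., and Lemma 1(i) and (S) give the lower bound.

We may assume that $\tau$ is $C^1$ near $\theta_0$ with nonzero gradient. After shrinking $U$, (6) places $B(\theta,r)$ between Euclidean balls of radii $cr^{4/b}$ and $Cr$. This gives the first part of (7). The limit of $F(\theta,2r)/F(\theta,r)$ is finite, since otherwise $F$ would decay faster than every power of $r$. Lemma 1(i) then gives the second part. The third follows from Lemma 1(ii) applied to $\log F/\log r$. ∎

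Shrink $U$ once more. Since $|B|$ and $\omega$ are bounded and increasing in $r$, iteration of (7) gives, for $\theta\in U$ and all $0<s\le r$,
$$|B(\theta,r)|\le C(r/s)^D|B(\theta,s)|,\qquad \omega(\theta,r)\le C(r/s)^D\omega(\theta,s).\tag{8}$$
We also obtain a covering property.

**(N)** For each $R\ge1$, there are $N$ and $r_1>0$ with the following property. If $\theta\in U$ and $r\le r_1$, every subset of $B(\theta,Rr)$ is covered by at most $N$ Hellinger balls of radius $r$ centered in that subset.

To prove (N), take points $\theta_i\in B(\theta,Rr)$ at pairwise Hellinger distance greater than $r$. The sets $B(\theta_i,r/4)$ are disjoint and lie in $B(\theta,(2R+1)r)$. By (6), $|\theta_i-\theta|\le CRr$. For small $r$, (7) then shows that each of these sets has volume at least $|B(\theta,r/4)|/4$. By (8), their number is bounded. A maximal collection of such points gives the cover.

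### 3.3. Convergence of Posterior Averages

Under $P_\theta$, write $\Lambda(\vartheta)=p^T_\vartheta/p^T_\theta$ and $B_R=B(\theta,R/\sqrt T)$. The next lemma follows the testing method of Le Cam (1973).

**Lemma 3.** *For $\theta\in U$, $T\ge1$, $0<\varepsilon\le1$, and $R\ge1$,*
$$P_\theta\Big(\int_{B_\varepsilon}\Lambda\,d\vartheta<\tfrac12|B_\varepsilon|\Big)\le8\varepsilon,\qquad E_\theta\,\Pi_T(\Theta\setminus B_R)\le Ce^{-cR^2}.\tag{9}$$

**Proof.** Let $\bar p$ be the average of $p^T_\vartheta$ over $B_\varepsilon$. By (1), $\|\bar p-p^T_\theta\|_1\le4\varepsilon$. On the event $\{\bar p<p_\theta^T/2\}$, we have $p^T_\theta\le2(p^T_\theta-\bar p)$. This proves the first bound.

For the second, we may assume $R\le\sqrt{2T}$. We use the Le Cam–Birgé theorem (see Ghosal and van der Vaart 2017, appendix D). If two laws are at Hellinger distance at least $s$, there is a test based on $T$ observations whose error is at most $e^{-cTs^2}$ under the first law and under every law within $s/2$ of the second.

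Divide $\Theta\setminus B_R$ into the shells $\{s_l<h(\theta,\cdot)\le2s_l\}$, where $s_l=2^lR/\sqrt T$. By (N), a bounded number of these tests handles each shell with $s_l\le r_1$. On the remaining shells, $|\vartheta-\theta|$ is bounded away from zero by (6). There, (S) and Hoeffding's inequality give one test with errors at most $Ce^{-cT}$. The maximum $\varphi$ of all these tests satisfies
$$E_\theta\varphi\le Ce^{-cR^2},\qquad E_\vartheta(1-\varphi)\le Ce^{-cTh(\theta,\vartheta)^2}\quad(\vartheta\notin B_R).$$
Since $M_T\ge|B_\varepsilon|\bar p$, summing over shells with (8) gives
$$E_\theta\Pi_T(\Theta\setminus B_R)\le E_\theta\varphi+4\varepsilon+\frac1{|B_\varepsilon|}\int_{\Theta\setminus B_R}E_\vartheta(1-\varphi)\,d\vartheta\le4\varepsilon+C\varepsilon^{-D}e^{-cR^2}.$$
Take $\varepsilon=e^{-cR^2/(D+1)}$. ∎

The following proposition replaces the usual hypothesis that the local likelihood ratios converge.

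**Proposition 2.** *Let $\psi(\theta,\vartheta,T)$ be bounded and definable, with $T$ regarded as a real variable. For a.e. $\theta_0$, the law under $P_\theta$ of*
$$Y=\int\psi(\theta,\vartheta,T)\,\Pi_T(d\vartheta)$$
*converges as $T\to\infty$ and $\theta\to\theta_0$ jointly.*

**Proof.** Assume $|\psi|\le1$, and fix a neighborhood $U$ as above. We show that, for each integer $m\ge1$ and each $\delta>0$, the moment $E_\theta Y^m$ is within $\delta$ of a bounded definable function of $(\theta,T)$, for all $\theta\in U$ and all large integers $T$.

This suffices. Apply Lemma 1(i), with $r=1/T$, for countably many $m$ and $\delta$. All moments of $Y$ then converge jointly at a.e. point of $U$, and countably many such neighborhoods cover almost all of $\Theta$.

*Step 1: Discretization.* Fix $R\ge1$ and $0<\varepsilon\le1$. For large $T$, property (N) and definable selection give definable points $\theta_i(\theta,T)$, $i=1,\dots,N$, such that the sets $B(\theta_i,\varepsilon/\sqrt T)$ cover $B_R$. Turn this cover into a definable partition $A_1,\dots,A_N$ of $B_R$, and put
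$$w_i=\frac{|A_i|}{|B_1|},\qquad \tilde w_i=\frac1{|B_1|}\int_{A_i}\psi\,d\vartheta .$$
By (8), $|\tilde w_i|\le w_i\le CR^D$. By Theorem 2, applied to the volumes and to the positive and negative parts of $\psi$, these weights are uniform limits of definable functions of $(\theta,T)$.

For $\vartheta\in A_i$, (1) gives $E_\theta|\Lambda(\vartheta)-\Lambda(\theta_i)|\le4\varepsilon$. Therefore
$$E_\theta\Big|\frac1{|B_1|}\int_{B_R}\psi\Lambda\,d\vartheta-\sum_i\tilde w_i\Lambda(\theta_i)\Big|\le CR^D\varepsilon,\tag{10}$$
and the same holds with $1$ and $w_i$ in place of $\psi$ and $\tilde w_i$. For $\kappa>0$, let
$$Y^*=\frac{\sum_i\tilde w_i\Lambda(\theta_i)}{\max\{\sum_iw_i\Lambda(\theta_i),\,\kappa\}}\in[-1,1].$$

Using (8) and (9), first choose $R$ so that the posterior mass outside $B_R$ is small in mean. Next choose $\kappa$ so that $|B_1|^{-1}\int_{B_R}\Lambda\,d\vartheta\ge2\kappa$ with high probability. Finally choose $\varepsilon$ small in (10). This makes $E_\theta|Y-Y^*|$ arbitrarily small, uniformly in $\theta\in U$ and large $T$. It remains to approximate $E_\theta(Y^*)^m$.

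*Step 2: Reduction to one observation.* Write $q_0=p_\theta$ and $q_i=p_{\theta_i}$. Then $E_\theta(Y^*)^m=\int\Phi(q_0^T,\dots,q_N^T)$, where
$$\Phi(x)=x_0\Big(\frac{\sum_i\tilde w_ix_i}{\max\{\sum_iw_ix_i,\,\kappa x_0\}}\Big)^m$$
and $\Phi=0$ when $x_0=0$. This function is homogeneous of degree one in $x$. It is jointly continuous in the weights and in $x\in\Delta$, where $\Delta$ is the unit simplex in $\mathbb R^{N+1}$.

The monomials $x^\alpha=\prod_{\alpha_i>0}x_i^{\alpha_i}$, $\alpha\in\Delta$, span a dense subspace of $C(\Delta)$. This is the classical uniqueness theorem for Hellinger transforms (Le Cam 1986). To recall the reason, suppose a nonzero signed measure annihilates them, and take a largest face on whose relative interior it is nonzero. In logarithmic coordinates, that part has a Laplace transform vanishing on an open set, which is impossible.

Hence $\Phi$ is a uniform limit on $\Delta$ of finite sums of such monomials, with coefficients polynomial in the weights. By homogeneity, an error $\delta'$ on $\Delta$ changes the integral by at most $(N+1)\delta'$. For each monomial, independence gives
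$$\int\prod_i(q_i^T)^{\alpha_i}=(1-D_\alpha)^T,\qquad D_\alpha=\int\Big(\sum_i\alpha_iq_i-\prod_iq_i^{\alpha_i}\Big)dz\in[0,1].$$
The integrand of $D_\alpha$ is definable, and it is nonnegative by the arithmetic–geometric mean inequality. Theorem 2 therefore approximates $D_\alpha$ by a definable function with any relative error $\varepsilon'$. This changes $e^{-TD_\alpha}$ by $O(\varepsilon')$, uniformly in $T$. Finally, $|(1-D_\alpha)^T-e^{-TD_\alpha}|\le1/T$. ∎

### 3.4. Proof of Theorem 1

(a) The modulus in the statement lies between $\omega(\theta,T^{-1/2}/2)$ and $\omega(\theta,T^{-1/2})$. These are comparable by (8). By (7), $\omega(\theta_0,r)\le Cr$, and the definable function $\log\omega(\theta_0,r)/\log r$ has a limit $2\gamma\in[1,\infty)$.

(b) Put $u(\vartheta)=(\tau(\vartheta)-\tau(\theta))/\rho_T(\theta)$, with $u=0$ if $\rho_T(\theta)=0$. For $\theta\in U$, (8) gives $|u|\le C(1+\sqrt T\,h(\theta,\cdot))^D$. By (9), for every $m$,
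$$\sup_{\theta\in U,\ T}E_\theta\int\big(1+\sqrt T\,h(\theta,\vartheta)\big)^m\,\Pi_T(d\vartheta)<\infty.\tag{11}$$
Apply Proposition 2 to the truncations of $u$ at $\pm1,\pm2,\dots$. By (11), the truncation errors vanish uniformly in mean, so $\int u\,d\Pi_T$ converges in law. By (11) and Jensen's inequality, its moments converge as well.

For nondegeneracy, use (8) to choose $\theta_T\in B(\theta_0,1/(8\sqrt T))$ with $|\tau(\theta_T)-\tau(\theta_0)|\ge c\rho_T(\theta_0)$. By (6) and (7), $\rho_T(\theta_T)/\rho_T(\theta_0)\to1$. If the limit were a point mass, $\hat\tau_T$ would distinguish $\theta_T$ from $\theta_0$ with errors tending to zero. This contradicts $\|p^T_{\theta_T}-p^T_{\theta_0}\|_1\le1/2$.

(c) Equality for $\hat\tau_T$ follows from the joint convergence in (b). For the lower bound, let $V\subset U$ be an open ball around $\theta_0$, and put $\lambda=\mathbf 1_V\rho_T^{-2}$. The integrated risk $\int\lambda(\theta)E_\theta(\tilde\tau_T-\tau(\theta))^2d\theta$ is minimized by
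$$\tau^\lambda_T=\int\tau\lambda\,d\Pi_T\Big/\int\lambda\,d\Pi_T .$$

Fix $\theta\in V$, and let $\ell(\vartheta)=\lambda(\vartheta)/\lambda(\theta)$. By (6) and (7), $\ell\to1$ uniformly on each $B_R$. Moreover,
$$0\le\ell(\vartheta)\le T^{C|\vartheta-\theta|}\le C\big(1+\sqrt T\,h(\theta,\vartheta)\big)^{D}.$$
The last inequality follows from (6) by treating $|\vartheta-\theta|\le T^{-1/4}$ and $|\vartheta-\theta|>T^{-1/4}$ separately. By (11), $\int|\ell-1|(1+|u|)\,d\Pi_T\to0$ in mean. Thus $(\tau_T^\lambda-\hat\tau_T)/\rho_T(\theta)\to0$ in $P_\theta$-probability.

Part (b) holds at a.e. $\theta\in V$. At such a point, the normalized risk of $\tau^\lambda_T$ has lower limit at least $\sigma^2(\theta)$. Fatou's lemma gives
$$\liminf_T\ \sup_{\theta\in V}\frac{E_\theta(\tilde\tau_T-\tau(\theta))^2}{\rho_T(\theta)^2}\ge\frac1{|V|}\int_V\sigma^2(\theta)\,d\theta .$$
Joint convergence at $\theta_0$ implies that $\sigma^2(\theta)\to\sigma^2(\theta_0)$ as $\theta\to\theta_0$. Shrinking $V$ proves the bound.

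(d) Apply Proposition 2 to $\psi=\mathbf 1\{\tau(\vartheta)\le\tau(\theta)\}$. It gives a limit law $\mu_\theta$ at a.e. $\theta$. Joint convergence at $\theta_0$ implies that $\mu_\theta\to\mu_{\theta_0}$ weakly as $\theta\to\theta_0$.

Now draw $\theta$ uniformly from $V$. Its conditional law given the data is $\Pi_T(\cdot\mid V)$, under which $\tau$ has no atoms. Therefore $\Pi_T(\tau\le\tau(\theta)\mid V)$ is exactly uniform on $[0,1]$. For every $\theta\in V$, (6) and (9) show that $\Pi_T(V)\to1$ in $P_\theta$-probability. Hence $|V|^{-1}\int_V\mu_\theta\,d\theta$ is the uniform law. Shrinking $V$ shows that $\mu_{\theta_0}$ is uniform. The coverage statement follows because the posterior distribution function of $\tau$ is continuous. ∎

### 3.5. Computation by Simulation

Posterior averages are stable under sufficiently small $L^1$ errors in the density, so forward runs suffice to compute them. Let $\delta=1/\lceil T^\beta\rceil$, and proceed as follows.

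1. Divide $\Theta$ and $\mathbb R^d$ into cubes of side $\delta$.
2. For each cube of $\Theta$, make $\delta^{-2d-2}$ independent runs, each at a parameter drawn uniformly from that cube.
3. For $\vartheta$ in that cube, let $\check p_\vartheta$ be the histogram density of the outputs.
4. Define $\check\Pi_T$ and $\check\tau_T$ as in Section 2.2, with $\check p$ in place of $p$.

The total number of runs is $\delta^{-(k+2d+2)}$, which is polynomial in $T$.

**Theorem 3.** *Assume Conditions A.1–A.3, and let $\beta\ge28k/b^3$. At a.e. $\theta_0$, the estimator $\check\tau_T$ has the limit law of Theorem 1(b) and attains equality in Theorem 1(c). Theorem 1(d) holds for $\check\Pi_T$. Probabilities and expectations include the simulation randomness.*

**Proof.** By (5), averaging $p$ over the cubes changes it by at most $C\delta^b$ in $L^1(dz\,d\vartheta)$. There are $O(\delta^{-2d})$ output cubes with $|z|_\infty\le1/\delta$. By the Cauchy–Schwarz inequality, their expected sampling error totals $O(\delta)$. The other cubes contribute $O(\delta^\eta)$ by A.2. Since $b\le\min(1,\eta)$,
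$$E\int_\Theta\|\check p^T_\vartheta-p^T_\vartheta\|_1\,d\vartheta\le T\,E\int_\Theta\|\check p_\vartheta-p_\vartheta\|_1\,d\vartheta\le CT\delta^b .$$
Also, $\|\check\Pi_T-\Pi_T\|_1\le2M_T^{-1}\int|\check p^T_\vartheta-p^T_\vartheta|\,d\vartheta$. The first bound in (9) then gives, uniformly for $\theta\in U$,
$$E_\theta\|\check\Pi_T-\Pi_T\|_1\le16\varepsilon+CT\delta^b/|B_\varepsilon| .$$

Take $\varepsilon=T^{-5/b}$. By (6), $|B_\varepsilon|\ge cT^{-22k/b^2}$, so the right side is $O(T^{-5/b})$. Again by (6), $\rho_T(\theta)\ge cT^{-2/b}$. Since $\tau$ is bounded, $E_\theta(\check\tau_T-\hat\tau_T)^2/\rho_T(\theta)^2\to0$ uniformly on $U$. All the claims now follow from Theorem 1. ∎

**Remark 3.** The exponent is crude. Theorem 3 shows that exact efficiency is attainable at polynomial cost without derivatives or knowledge of the singularities. It is not a practical tuning rule.

## 4. Applications

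### 4.1. Smooth Noninvertible Models

We now compute the rate for a class containing Examples 1 and 2. Let $\theta$ be scalar, and let $X$ take values in the $n$-dimensional torus, with $n\ge d$. Let $f>0$ and $g$ be analytic in $(x,\theta)$. We impose two conditions at an interior point $\theta_0$.

**Condition A.4.** *The map $x\mapsto\partial_xg(x;\theta_0)$ is transversal to each manifold of $d\times n$ matrices of fixed rank.*

**Condition A.5.** *Some output $z_0$ has a single preimage $x_0$ under $g(\cdot;\theta_0)$, and $\partial_xg$ has rank $d-1$ there. If $\nu$ is a unit normal to the range of this matrix, then the Hessian of $\nu\cdot g$ is definite on its kernel, and $\nu\cdot\partial_\theta g\ne0$.*

Condition A.4 is generic by Thom's transversality theorem. Condition A.5 says that part of the boundary of the support is a fold that moves with $\theta$. For scalar output, both hold if $g(\cdot;\theta_0)$ is a Morse function with a unique global maximizer at which $\partial_\theta g\ne0$.

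**Theorem 4.** *Assume Conditions A.4 and A.5, and put $m=n-d+1$. For $\theta$ near $\theta_0$ and small $\delta>0$, the quantity $H^2(\theta,\theta+\delta)$ is within constant factors of*
$$\delta^{m/2}\quad(m\le3),\qquad \delta^2\log(1/\delta)\quad(m=4),\qquad \delta^2\quad(m\ge5).$$

If the model also satisfies A.3, then Proposition 1 and Theorem 1 apply. For $\tau(\theta)=\theta$, Table 1 gives the optimal rate at almost every parameter near $\theta_0$.

**Table 1.** Optimal rates under Conditions A.3–A.5

| Inputs minus outputs, $n-d$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| Order of $\rho_T$ | $T^{-2}$ | $T^{-1}$ | $T^{-2/3}$ | $(T\log T)^{-1/2}$ | $T^{-1/2}$ |

Examples 1 and 2 have $n-d=0$ and $n-d=1$, respectively.

**Proof.** *Upper bound.* Let $\varsigma(x,\theta)$ be the smallest of the $d$ singular values of $\partial_xg$. We first show that, uniformly for $\theta$ near $\theta_0$,
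$$|\{x:\varsigma(x,\theta)\le s\}|\le Cs^m.\tag{12}$$
Near a point of rank $d-j$, the value $\varsigma$ is comparable to the smallest singular value of a Schur complement of size $j\times(j+m-1)$. By A.4, this complement is a submersion as a function of $x$. If such a matrix has a singular value at most $s$, then some row lies within $\sqrt j\,s$ of the span of the others. That span has codimension at least $m$. Fubini's theorem and compactness of the torus give (12).

Next, move the input so as to keep the output fixed. This is the change of variables behind the GLR method. Let $W=(\partial_xg)^+\partial_\theta g$, where $+$ denotes the pseudoinverse. Then $|W|\le C/\varsigma$ and $|\partial_xW|\le C/\varsigma^2$. Along the flow $dx/d\theta=-W$, the output $g$ is constant, and $|d\varsigma^2/d\theta|\le C_1$ because $\varsigma$ is Lipschitz.

Put $s^2=2C_1\delta$ and $A=\{x:\varsigma(x,\theta)>s\}$. The flow from $\theta$ to $\theta+\delta$ defines a diffeomorphism $\Gamma$ on $A$. Its image contains $\{x:\varsigma(x,\theta+\delta)>2s\}$. On $A$,
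$$g(\Gamma(x);\theta+\delta)=g(x;\theta),\qquad f(\Gamma(x);\theta+\delta)\,|\det\Gamma'(x)|=f(x;\theta)\big(1+O(\delta/\varsigma^2)\big).$$
The squared Hellinger distance between finite measures is subadditive, decreases under mappings, and is at most the sum of the two masses. Hence (12) gives
$$H^2(\theta,\theta+\delta)\le C\delta^2\int_A\varsigma^{-4}dx+Cs^m .$$
By (12) again, the integral is $O(s^{m-4})$ for $m\le3$, $O(\log(1/s))$ for $m=4$, and $O(1)$ for $m\ge5$. This proves the upper bounds.

*Lower bound.* Choose output coordinates $z=(z',z_d)$ with last axis along $\nu$, oriented so that the Hessian in A.5 is negative definite. By the Morse lemma with parameters, there are local input coordinates $(z',y)$, with $y\in\mathbb R^m$, in which
$$g=(z',\,\zeta(z',\theta)-|y|^2),\qquad \partial_\theta\zeta\neq0.$$
For $(z,\theta)$ near $(z_0,\theta_0)$, all preimages lie in this chart. Integrating over spheres gives
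$$p(z;\theta)=t^{m/2-1}a(z,\theta)\mathbf 1\{t>0\},\qquad t=\zeta(z',\theta)-z_d,$$
with $a$ positive and smooth.

The local region between the boundaries for $\theta$ and $\theta+\delta$ has probability at least $c\delta^{m/2}$ under one law and zero under the other. This settles $m\le3$.

For $m\ge4$, the derivative $\partial_\theta\sqrt p$ has constant sign and modulus at least $ct^{(m-6)/4}$ on a fixed strip $0<t<t_0$. Therefore
$$H^2(\theta,\theta+\delta)\ge c\delta^2\int_{C\delta}^{t_0/2}t^{m/2-3}\,dt,$$
which gives the remaining lower bounds. ∎

### 4.2. Model Comparison

Peng et al. (2020) suggest using simulated likelihoods in information criteria. The usual Bayesian penalty $(k/2)\log T$ can be incorrect for the models considered here.

**Corollary 1.** *Under Conditions A.1–A.3, for a.e. $\theta_0$ and under $P_{\theta_0}$,*
$$\log M_T=\log p^T_{\theta_0}+\log|B(\theta_0,T^{-1/2})|+O_P(1).$$
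*Moreover, $|B(\theta_0,T^{-1/2})|=T^{-\lambda+o(1)}$ for some finite $\lambda\ge k/2$.*

**Proof.** The lower bound on $M_T$ follows from (8) and the first part of (9). For the upper bound, note that $E_{\theta_0}\int_{B_R}\Lambda\,d\vartheta\le CR^D|B_1|$, and use the second part of (9). The exponent exists because $\log v/\log r$ is bounded and definable. The lower bound in (6) gives $\lambda\ge k/2$. ∎

For $n-d=0,1,2$ in Table 1, the single parameter carries the penalty $2\log T$, $\log T$, and $(2/3)\log T$, respectively.

## 5. Conclusions

Noninvertible simulation models can defeat maximum likelihood while allowing estimation much faster than the square-root rate. Consider i.i.d. data from an identifiable, weakly continuous subanalytic model with an output density. At almost every parameter, averaging the likelihood gives an exactly locally minimax estimator and asymptotically valid confidence intervals. The singularities need not be known, and polynomially many forward runs suffice.

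Several questions remain open. The theory assumes independent observations and correct specification, whereas Markov, hidden Markov, and misspecified models are also important in output fitting. Extending it to all simulators with untruncated normal inputs would require control of cancellation between integrals, which Theorem 2 does not provide. Finally, the smallest simulation budget compatible with exact efficiency is not determined here.

## References

Birgé L (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65:181–237.

Chernozhukov V, Hong H (2004) Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72:1445–1480.

Comte G, Lion J-M, Rolin J-P (2000) Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44:884–888.

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. *Ann. Statist.* 19:633–667.

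Ghosal S, van der Vaart A (2017) *Fundamentals of Nonparametric Bayesian Inference* (Cambridge University Press, Cambridge, UK).

Ghosal S, Ghosh JK, Samanta T (1995) On convergence of posterior distributions. *Ann. Statist.* 23:2145–2152.

Hirano K, Porter JR (2003) Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* 71:1307–1338.

Ibragimov IA, Has'minskii RZ (1981) *Statistical Estimation: Asymptotic Theory* (Springer, New York).

Jiang H, Wang Y, Yang Y (2026) Likelihood-free inference via structured score matching. Preprint, arXiv:2603.29054.

Kaji T, Manresa E, Pouliot G (2023) An adversarial approach to structural estimation. *Econometrica* 91:2041–2063.

Karpinski M, Macintyre A (1997) Approximating the volume of general Pfaffian bodies. *Structures in Logic and Computer Science*, Lecture Notes in Computer Science, vol. 1261 (Springer, Berlin), 162–173.

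Le Cam L (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1:38–53.

Le Cam L (1986) *Asymptotic Methods in Statistical Decision Theory* (Springer, New York).

Nickl R, Pötscher BM (2010) Efficient simulation-based minimum distance estimation and indirect inference. *Math. Methods Statist.* 19:327–364.

Peng Y, Fu MC, Heidergott B, Lam H (2020) Maximum likelihood estimation by Monte Carlo simulation: Toward data-driven stochastic modeling. *Oper. Res.* 68:1896–1912.

Peng Y, Fu MC, Hu J-Q, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* 66:487–499.

Rosenlicht M (1983) The rank of a Hardy field. *Trans. Amer. Math. Soc.* 280:659–671.

Strasser H (1985) Scale invariance of statistical experiments. *Probab. Math. Statist.* 5:1–20.

van den Dries L (1997) T-convexity and tame extensions II. *J. Symbolic Logic* 62:14–34.

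van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press, Cambridge, UK).

van den Dries L, Macintyre A, Marker D (1994) The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140:183–205.

Watanabe S (2009) *Algebraic Geometry and Statistical Learning Theory* (Cambridge University Press, Cambridge, UK).
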